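# Tied States in Uninformed Markov Games: The Limits of Empirical Nash-Value Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** In uninformed Markov games, external regret can be exponential in the episode length $H$, while the empirical Nash-value regret (ENR) of Liu et al. (2026a) is $\sqrt K$ times a polynomial. The ENR benchmark lets the opponent *splice*: at every state it may reuse its policy from a different episode. We ask how much of this freedom can be removed.

Partition the states into blocks, and require the benchmark to use a single episode on each block. For every partition, provided each step after the first has at least four states, we show that the minimax regret is $\min\{K,\sqrt{A^DK}\}$ up to factors polynomial in the size of the game and $\log K$. Here $A$ is the number of actions and $D$ is the last step containing a tied state. Thus tying *one pair of states* can be as hard as external regret. It forces regret $\Omega(K/\log K)$ in a game with $O(\log K)$ states.

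In contrast, making the benchmark hold each chosen policy for $m$ consecutive steps costs only a factor $A^{m/2}$, even when this is required throughout the episode. Finally, one algorithm handles all partitions simultaneously with $A^{D}$ in place of $A^{D/2}$, and this squaring is unavoidable.

## 1 Introduction

A learner in an uninformed Markov game (MG) sees states and rewards, but not the opponent's actions or policies. What it can achieve depends sharply on the benchmark. Tian et al. (2021) proved that external regret over $K$ episodes can be $\Omega(\min\{K,\sqrt{2^HK}\})$. Liu et al. (2026a) proposed ENR, whose benchmark is the value of the game in which the opponent may, at each state, only reuse a policy it has played. Liu et al. (2026b) then obtained $\mathrm{ENR}_K=\widetilde O(H^{3/2}S\sqrt{AK})$ against any opponent, where $S$ is the number of states.

The benchmark opponent, however, can be much stronger than any opponent the learner met. Suppose a fair coin sends the learner to one of two states. The opponent pays 1 at the first state in odd episodes and at the second in even episodes. Every episode has value $1/2$, yet the empirical Nash value is $0$, because the benchmark splices the two episodes together. If the two states are *tied*, meaning that they must use the same episode, the value is $1/2$ again. This raises two questions.

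> *1. Which states can be tied without losing polynomial regret?*
>
> *2. What is the optimal regret for a given set of ties, and can one algorithm serve all of them?*

**Contributions.** We answer both questions up to polynomial factors.

- We show that one tie suffices for exponential hardness. If a state at step $D$ is tied to any other state, the regret is $\Omega(\min\{K/D,\sqrt{A^{D-1}K/D}\})$, even though splicing is allowed everywhere else (Theorem 2). The game is known and the opponent is oblivious.
- We prove an upper bound of $\widetilde O(H^{3/2}S\sqrt{A^DK})$ for every partition whose last tie is at step $D$. So neither the number of ties nor the size of the blocks matters (Corollary 5).
- The upper bound is a special case of a guarantee for benchmarks that may splice only at checkpoints $m$ steps apart (Theorem 4). For $m=1$ it matches the best known ENR bound. For constant $m>1$ it gives polynomial $\sqrt K$ regret against a benchmark that can exceed the empirical Nash value by $\Omega(H)$.
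- We give a meta-algorithm for all partitions at once, and show that its larger exponent is necessary (Theorems 6 and 7).

**Related work.** The exponential lower bounds of Tian et al. (2021) and Liu et al. (2022) concern external regret, which is at least as large as every regret studied here. Theorem 2 moves this hardness down to the smallest partition benchmark above ENR. Its combination lock adapts the latent-MDP construction of Kwon et al. (2021). The new step is to protect the entire lock from splicing with only two states. For this we use the quadratic scoring rule (Brier, 1950) and moment matching.

On the positive side, Appel and Kosoy (2025) obtained $\sqrt K$ regret for rectangular robust MDPs. Our base algorithm follows the design of Liu et al. (2026b), as detailed in Section 4. Jin et al. (2023) and Schlisselberg et al. (2026) keep external regret and instead limit how much, or at which steps, the transitions change.

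In the language of robust MDPs, ENR uses the state-rectangular hull of the played policies, and ties make this set non-rectangular. The *planning* cost of non-rectangularity is well studied (Wiesemann et al., 2013; Mannor et al., 2016). To our knowledge, its *statistical* cost for empirical benchmarks has not been considered.

## 2 Preliminaries

An episodic MG has disjoint state sets $\mathcal S_1,\dots,\mathcal S_H$, with union $\mathcal S$ of size $S$, and a terminal state $\perp$. The learner's action set $\mathcal A$ has size $A\ge2$. Rewards $r_h(s,a,b)\in[0,1]$ and transitions $P_h(\cdot\mid s,a,b)$ also depend on an unobserved opponent action $b$.

In episode $k$, an adversarially chosen initial state $s_1^k$ is revealed. The learner then chooses a policy $\mu^k$, and the opponent chooses a Markov policy $\nu^k$. An *adaptive* opponent may use the past interaction but not the learner's fresh randomness. An *oblivious* opponent fixes its sequence in advance. We write $R^k$ for the episode's total reward and $V^{\mu,\nu}(s)$ for the expected reward from $s$. Comparators $\mu$ are Markov. Our lower bounds allow the learner arbitrary memory within an episode.

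The empirical Nash value of Liu et al. (2026a) is defined by $V^*(\perp)=0$ and
$$V^*(s)=\max_{p\in\Delta(\mathcal A)}\min_{k\in[K]}\ \mathbb E_{a\sim p,\,b\sim\nu^k(s)}\big[r_h(s,a,b)+P_hV^*(s,a,b)\big],\qquad s\in\mathcal S_h .$$
Their regret is $\mathrm{ENR}_K=\sum_k\big(V^*(s_1^k)-V^{\mu^k,\nu^k}(s_1^k)\big)$.

**Ties.** Let $\Pi$ be a partition of $\mathcal S$. A *$\Pi$-splice* is a policy $\nu(s)=\nu^{\kappa(s)}(s)$, where $\kappa:\mathcal S\to[K]$ is constant on each block. Define
$$V^\mu_\Pi(s)=\min_{\Pi\text{-splices }\nu}V^{\mu,\nu}(s),\qquad 
\mathrm{ENR}^\Pi_K=\max_\mu\sum_{k=1}^K\Big(V_\Pi^\mu(s_1^k)-V^{\mu^k,\nu^k}(s_1^k)\Big).$$
A state is *tied* if its block is not a singleton. Let $D=D(\Pi)$ be the last step containing a tied state, with $D=1$ if there is none.

**Checkpoints.** Let $\mathcal C=\{1=h_1<\dots<h_J\}\subseteq[H]$ and $h_{J+1}=H+1$. Segment $j$ consists of steps $h_j,\dots,h_{j+1}-1$, and $m$ is the length of the longest segment. Here the benchmark opponent picks an episode whenever a segment starts and holds it until the segment ends. Formally, $V^\mu_{\mathcal C}(\perp)=0$ and
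$$V^\mu_{\mathcal C}(s)=\min_{k\in[K]}\mathbb E_{\mu,\nu^k}\Big[\sum_{h=h_j}^{h_{j+1}-1}r_h+V^\mu_{\mathcal C}(s_{h_{j+1}})\,\Big|\,s_{h_j}=s\Big],\qquad s\in\mathcal S_{h_j}.$$
Define $\mathrm{ENR}^{\mathcal C}_K$ by using $V^\mu_{\mathcal C}$ in place of $V^\mu_\Pi$. Let $\mathcal C_d=\{1,d+1,d+2,\dots,H\}$.

**Fact 1.** *For the partition into singletons, $\mathrm{ENR}^\Pi_K=\mathrm{ENR}_K$. In general,
$$\mathrm{ENR}_K\le\mathrm{ENR}^\Pi_K\le\mathrm{ENR}_K^{\mathcal C_D}\le\mathrm{Reg}_K,$$
where $\mathrm{Reg}_K$ is external regret.*

*Proof.* For singletons, minimizing over splices is an MDP with action set $[K]$. Backward induction gives $V^\mu_\Pi\le V^*$, with equality at all states when $\mu$ attains the maxima defining $V^*$. Merging blocks removes splices, which gives the first inequality.

The minimizers defining $V^\mu_{\mathcal C_D}(s_1)$ use one episode on steps $1,\dots,D$ and one episode per later state. They therefore form a $\Pi$-splice, which gives the second inequality. Choosing episode $k$ at every checkpoint gives the third. ∎

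## 3 Lower Bound: One Tie Suffices

### 3.1 Main Results

**Theorem 2.** *Let $\Pi$ be any partition with $D=D(\Pi)\ge2$, and suppose $|\mathcal S_h|\ge4$ for $2\le h\le D$. There is an MG on these states such that, for every learner that knows the MG and every $K$, some oblivious opponent forces*
$$\mathbb E\big[\mathrm{ENR}^\Pi_K\big]\ \ge\ \frac1{288}\min\left\{\frac KD,\ \sqrt{\frac{A^{D-1}K}{D}}\right\}.$$

For example, take two actions, four states per step and $H=\lceil\log_2K\rceil+1$. Then ENR can be made $\widetilde O(\sqrt K)$. After two states of the last step are tied, every learner has regret $\Omega(K/\log K)$.

The factors of $D$ disappear for the natural benchmark that picks one episode per *step*.

**Proposition 3.** *Let $H\ge3$, let $|\mathcal S_h|=2$ for $h\ge2$, and let $\Pi=\{\mathcal S_1,\dots,\mathcal S_H\}$. The minimax expected $\mathrm{ENR}^\Pi_K$ is $\Omega(\min\{K,\sqrt{A^{H-2}K}\})$.*

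### 3.2 Construction and Proof Sketch of Theorem 2

**The game.** An opponent action at step $h$ is a map $b:\mathcal A\to\{0,1\}\times\mathcal S_{h+1}$, and $b(a)$ specifies the reward and the next state. An opponent policy can thus prescribe any outcome distribution for each state and action.

Let $n=D-1$. Choose a tied state $s_{\rm chk}\in\mathcal S_D$, called the *checker*, and another state $s_{\rm off}$ in its block, called the *offset*. Choose a chain $z_1,\dots,z_n$ with $z_h\in\mathcal S_h$. Every episode starts at $z_1$.

Choose three paths starting at step 2, disjoint from the chain and from each other. One leads to $s_{\rm chk}$, one leads to $s_{\rm off}$, and one is a *sink* that runs to step $D$. Motion along these paths is deterministic, and "send to" means entering a path at the next step. All rewards not specified below are zero. In particular, nothing more is earned after leaving the checker or the offset.

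If $s_{\rm off}\in\mathcal S_1$, we instead take $z_1=s_{\rm off}$. Sending the learner to the offset then means paying the offset reward immediately and entering the sink.

**The opponent's policies.** Fix a password $\sigma\in\mathcal A^n$ and $\varepsilon\in(0,1/36]$, and let $\phi(x)=(1+2x-x^2)/4$. Each policy is indexed by a *type* $i\in\{0,\dots,n-1\}$ and a *tag* $x\in[0,1]$.

1. At $z_1$, with probability $1/2$, send the learner to $s_{\rm off}$. Otherwise apply rule 2.
2. At $z_h$ with $h<n$, *stop* if $a=\sigma_h$ and $i=h$, or if $a\ne\sigma_h$ and $i<h$. Otherwise move to $z_{h+1}$. At $z_n$, always stop.
3. On stopping at $z_h$, set the bonus $\varepsilon'=\varepsilon\,\mathbb I\{h=n,\ a=\sigma_n,\ i=0\}$. With probability $(1-x)/2$, send the learner to $s_{\rm chk}$. With probability $(1+x^2)/4+\varepsilon'$, pay 1 and send it to the sink. Otherwise send it to the sink without pay.
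4. At $s_{\rm chk}$, pay a Bernoulli reward with mean $x$. At $s_{\rm off}$, pay one with mean $1-\phi(x)-\varepsilon\,\mathbb I\{i=0\}$.

Independently in each episode, the opponent draws $i$ uniformly and then draws $x$ from the following table.

| | $x=0$ | $x=1/3$ | $x=2/3$ | $x=1$ |
|---|---|---|---|---|
| $i=0$ | $1/4$ | $0$ | $3/4$ | $0$ |
| $i\ne0$ | $0$ | $3/4$ | $0$ | $1/4$ |

**Why it works.** Suppose a splice stops the learner using tag $x'$, while the checker uses tag $x$. The expected reward from then on is
$$\frac{(1-x')x}{2}+\frac{1+x'^2}{4}+\varepsilon'=\phi(x)+\frac{(x-x')^2}{4}+\varepsilon'. \tag{1}$$
The two rows of the table have disjoint supports. So if the checker uses type 0, denying the bonus by splicing in another type costs the benchmark opponent at least as much as the bonus. The offset state then makes every choice of the tied episode worth at least $1/2$ to the learner.

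The two rows also have the same first two moments, and the outcome probabilities after a stop are quadratic in $x$. Hence the check reveals nothing about the type. Since rule 2 makes the stopping step uniform whatever the learner plays, the learner faces a bandit with $A^n$ arms. Appendix A gives the full proof.

**Remark.** Observing the opponent's actions does not remove the hardness. As in Liu et al. (2022), insert after each $z_h$ a step with states $(z_h,a)$, at which the opponent names the outcome directly. Its actions then reveal nothing beyond the outcomes, and the same proof gives $A^n$ arms with horizon $2n+1$.

## 4 Base Algorithm: Checkpoint Exponential Weights

We use the design of Liu et al. (2026b). It keeps global weights on candidate value tables, reweights them at each state, and feeds back reweighted Bellman residuals. Our Lemma 10 plays the role of their drift lemma. The additional point is to treat a policy for a whole segment as one action, while paying for $A^m$ action sequences rather than for all such policies. We do this with the importance weights of Exp4 (Auer et al., 2002) and implicit exploration (Neu, 2015).

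**Candidates.** We work with losses $(1-r_h)/H$. A *table* $v$ is zero on $\mathcal S_1\cup\{\perp\}$. At each $s\in\mathcal S_h$ with $h\in\mathcal C\setminus\{1\}$, its value is a multiple of $1/(HK)$ in $[0,(H-h+1)/H]$. A *candidate* is a pair $\theta=(v,\pi)$, where $\pi:\mathcal S\to\mathcal A$. Let $\Theta$ be the set of candidates, and set
$$\iota=\log(8HKA/\delta),\qquad \eta=(JA^mK)^{-1/2},\qquad\beta=3JA^m\eta .$$

**Algorithm 1.** Start with uniform weights $w$ on $\Theta$. In each episode:

1. *Plan.* Set $t(\perp)=0$ and $y_{J+1}\equiv0$. For $j=J,\dots,2$ and each $s\in\mathcal S_{h_j}$, let
$$f_s(v)=v(s)+y_{j+1}(v),\qquad t(s)=\min_{c:\ w(f_s\le c)>0}\Big\{c+\frac{\beta}{w(f_s\le c)}\Big\}.$$
Let $G_s=\{(v,\pi):f_s(v)\le c\}$ for a minimizing $c$. After treating all these states, set
$$y_j(v)=\max\Big\{y_{j+1}(v),\ \max_{s\in\mathcal S_{h_j}}\big(t(s)-v(s)\big)\Big\}.$$
For $s\in\mathcal S_1$, set $G_s=\Theta$.
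2. *Play.* When a segment starts at $s$, draw $(v,\pi)\sim w(\cdot\mid G_s)$ and follow $\pi$ until the segment ends.
3. *Estimate.* Suppose segment $j$ led from $s$ to the next checkpoint state $s'$ (or to $\perp$) with total loss $\ell_j$. Write $G=G_s$ and $Y(v)=\ell_j+v(s')\in[0,1]$. Let $F\subseteq G$ contain the candidates whose policies agree with all actions taken in the segment. Set
$$g_j(\theta)=\frac{\mathbb I\{\theta\in F\}\,Y(v)}{w(F)+\eta}-\frac{\mathbb I\{\theta\in G\}\,v(s)}{w(G)} .$$
4. *Update.* With $g=\sum_jg_j$, multiply $w(\theta)$ by $e^{-\eta g(\theta)}$ and renormalize.

For $\mathcal C=\mathcal C_D$, all draws can be made before the episode, so the learner plays a Markov policy. For general $\mathcal C$, it also remembers its last checkpoint state. Like the algorithm of Liu et al. (2026b), Algorithm 1 is not computationally efficient.

### 4.1 Main Results for Algorithm 1

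**Theorem 4.** *Against any adaptive opponent, with probability at least $1-\delta$,*
$$\mathrm{ENR}^{\mathcal C}_K\le18\,HS\iota\sqrt{JA^mK}.$$
*On the same event, for every $T\le K$, the same bound holds for $\max_\mu\sum_{k\le T}(V^\mu_{\mathcal C}(s_1^k)-R^k)$, with $V^\mu_{\mathcal C}$ computed from $\nu^1,\dots,\nu^T$.*

Even $m=2$ can raise the benchmark substantially. Suppose $H$ is even, one played policy pays 1 at odd steps, and another pays 1 at even steps. The empirical Nash value is 0, while checkpoints at the odd steps give $H/2$.

The factor $A^{m/2}$ is optimal up to polynomial factors. To see this, place the construction of Section 3.2 inside the longest segment. Every played policy is itself a splice, so the proof of Theorem 2 applies with $m$ in place of $D$.

Combining Fact 1 with Theorems 2 and 4 answers the first question. For $D=1$ we use the usual bandit lower bound.

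**Corollary 5 (Only the last tie matters).** *Suppose $|\mathcal S_h|\ge4$ for $h\ge2$. For every partition $\Pi$, the minimax expected $\mathrm{ENR}^\Pi_K$ equals $\min\{K,\sqrt{A^{D(\Pi)}K}\}$ up to a factor $\mathrm{poly}(H,S,A,\log K)$. In particular, a family of partitions admits regret $\mathrm{poly}(H,S,A)\,K^{1-\Omega(1)}$ if and only if $A^{D(\Pi)}\le\mathrm{poly}(H,S,A)$.*

For the "only if" part, take $K=A^{D-1}$ in Theorem 2. Thus ties are affordable only in the first $O(\log_A(HSA))$ steps.

## 5 Adapting to Unknown Ties: A Meta-Algorithm

Algorithm 1 must be told $D$. If it is tuned for a large $D$, its guarantee is exponential even for ENR. We now compete with all partitions at once.

**Algorithm 2.** For each $s\in\mathcal S_1$ and $d\in[H]$, keep a copy of Algorithm 1 with checkpoints $\mathcal C_d$. Restart each copy with horizons $1,2,4,\dots$, using confidence $\delta/(2K)$. Let
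$$c_d=125H^{3/2}S\iota A^{d/2},\qquad\lambda=c_1\sqrt{K/(H|\mathcal S_1|)} .$$
In an episode starting at $s$, run the copy $(s,d)$ with the largest index
$$\bar R+c_d/\sqrt N-c_d^2/\lambda.$$
Here $N$ is the number of episodes that copy has played and $\bar R$ is its average reward. An unused copy has index $+\infty$.

**High-level ideas.** Shifted confidence bounds of this kind were developed for stochastic bandits (Lattimore, 2015; Cutkosky et al., 2020). They work here against an adaptive opponent because our benchmarks can only increase when computed on a subsequence of the episodes.

**Theorem 6.** *Against any adaptive opponent, with probability at least $1-\delta$, Algorithm 2 satisfies, for all partitions $\Pi$ simultaneously,*
$$\mathrm{ENR}^\Pi_K=O\Big(H^2S\iota\,A^{D(\Pi)-1/2}\sqrt{|\mathcal S_1|K}\Big).$$

The exponential factor is essentially the square of the one in Corollary 5. No learner that keeps ENR at $\mathrm{poly}(H,S,A)\sqrt K$ can avoid this.

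**Theorem 7.** *In the MG of Theorem 2, suppose a learner has $\mathbb E[\mathrm{ENR}_K]\le\rho$ against every oblivious opponent, where $\rho>0$. Then some oblivious opponent forces*
$$\mathbb E\big[\mathrm{ENR}^\Pi_K\big]\ge\frac{K}{1024D}\min\Big\{1,\frac{A^{D-1}}\rho\Big\}-\rho .$$

## 6 Conclusion and Open Problems

The state-by-state minimum in the empirical Nash value is essentially forced. Beyond the first logarithmically many steps, no two states can be tied without losing polynomial regret. The benchmark can still be strengthened along the trajectory, by making the opponent hold each policy for a few steps. Two questions remain.

- **Can one tie force a constant loss per episode?** Theorem 2 gives a loss of order $1/D$ for exponentially many episodes. Proposition 3 gives a constant loss, but uses a tie at every step.
- **What if only the number of spliced episodes is limited?** One could let the benchmark combine any $q$ played policies, on states of its choice. This interpolates between no splicing ($q=1$) and ENR ($q=S$), and our classification does not cover it.

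## Appendix A. Lower Bounds

### A.1 Supporting Lemmas

Let $\mu^\sigma$ be a policy that plays $\sigma_h$ at $z_h$.

**Lemma 8.** *For every realization of the opponent's sequence, $V^{\mu^\sigma}_\Pi(z_1)\ge1/2$.*

*Proof.* Fix a $\Pi$-splice. It uses the same pair $(i,x)$ at $s_{\rm chk}$ and $s_{\rm off}$. If the learner is not sent to the offset, it stops at some $z_h$, where the splice uses a pair $(i',x')$. By (1), its expected reward on this branch is $\phi(x)+(x-x')^2/4+\varepsilon'$.

We claim that this is at least $\phi(x)+\varepsilon\,\mathbb I\{i=0\}$. Only the case $i=0$ needs an argument.

- If $i'\ne0$, then $|x-x'|\ge1/3$, so $(x-x')^2/4\ge1/36\ge\varepsilon$.
- If $i'=0$, then $h=n$, because type 0 never stops a correct action before $z_n$. Hence $\varepsilon'=\varepsilon$.

The offset branch pays $1-\phi(x)-\varepsilon\,\mathbb I\{i=0\}$ in expectation. Averaging the two branches gives at least $1/2$. ∎

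While an episode stays on the chain, the learner observes nothing new. Given its internal randomness and the earlier episodes, its chain actions therefore form a sequence $\alpha\in\mathcal A^n$ fixed before the episode. Its actions elsewhere have no effect.

Let the *record* of an episode state which branch was taken. On the offset branch, it also contains the reward. On the other branch, it contains the stopping step, the destination (checker or sink), and the total reward. The record determines all states and rewards that the learner observes.

**Lemma 9.** *There are distributions $Q_0,Q_1$, independent of $\sigma$ and $\alpha$, such that the record has law $Q_1$ if $\alpha=\sigma$ and law $Q_0$ otherwise. Moreover, $\mathrm{KL}(Q_0\|Q_1)\le3\varepsilon^2/n$, and the expected reward is $\frac12-\frac{\varepsilon}{2n}\mathbb I\{\alpha\ne\sigma\}$.*

*Proof.* Condition on the learner not being sent to the offset. Let $e_h$ be the last position before $h$ at which $\alpha$ and $\sigma$ differ, with $e_h=0$ if there is none. We claim that the types reaching $z_h$ are exactly $\{e_h\}\cup\{h,\dots,n-1\}$. This holds for $h=1$. At a step $h<n$, a correct action removes only type $h$, and an incorrect action removes only type $e_h$, which proves the claim.

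So exactly one type stops at each of the $n$ steps, and the stopping step is uniform. The bonus is present exactly when the stop occurs at $z_n$ and $\alpha=\sigma$.

For every type, $\mathbb E[x]=1/2$ and $\mathbb E[x^2]=1/3$. Given the type, the destination and total reward therefore have the following law.

| checker, 1 | checker, 0 | sink, 1 | sink, 0 |
|---|---|---|---|
| $\mathbb E\frac{x(1-x)}2=\frac1{12}$ | $\mathbb E\frac{(1-x)^2}2=\frac16$ | $\frac13+\varepsilon'$ | $\frac5{12}-\varepsilon'$ |

On the offset branch, the reward is Bernoulli with mean $1-\frac5{12}-\frac\varepsilon n$, regardless of $\alpha$ and $\sigma$. This proves the first claim and the formula for the expected reward.

The two laws differ only after a stop at $z_n$, which has probability $1/(2n)$. Bounding KL divergence by $\chi^2$ divergence gives
$$\mathrm{KL}(Q_0\|Q_1)\le\frac1{2n}\Big(\frac{\varepsilon^2}{1/3+\varepsilon}+\frac{\varepsilon^2}{5/12-\varepsilon}\Big)\le\frac{3\varepsilon^2}n.\qquad∎$$

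### A.2 Proof of Theorem 2

Let $N_\sigma$ count the episodes with $\alpha=\sigma$. Write $\mathbb E_\sigma$ for expectation under password $\sigma$, and $\mathbb E_0$ for expectation when every record is drawn from $Q_0$. By Lemma 9, the chain rule for KL divergence, and Pinsker's inequality,
$$\mathbb E_\sigma[N_\sigma]\le\mathbb E_0[N_\sigma]+K\sqrt{\frac{3\varepsilon^2\,\mathbb E_0[N_\sigma]}{2n}} . \tag{2}$$

Set $\varepsilon=\min\{1/36,\sqrt{nA^n/(24K)}\}$, and choose $\sigma$ with $\mathbb E_0[N_\sigma]\le K/A^n\le K/2$. Then (2) gives $\mathbb E_\sigma[N_\sigma]\le3K/4$. By Lemmas 8 and 9,
$$\mathbb E_\sigma\big[\mathrm{ENR}^\Pi_K\big]\ge\frac\varepsilon{2n}\cdot\frac K4\ge\frac1{288}\min\Big\{\frac Kn,\sqrt{\frac{A^nK}n}\Big\}.$$
The opponent's sequence is drawn independently of the learner, so some fixed sequence attains this bound. Since $n=D-1$, the theorem follows. ∎

### A.3 Proof of Proposition 3

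We use a parity lock in the spirit of Tian et al. (2021), with opponent actions as in Section 3.2. Label the two states of each step by bits, and fix a password $(\sigma_2,\dots,\sigma_{H-1})$. In each episode, the opponent draws independent fair bits $u_2,\dots,u_H$ and plays as follows.

- Step 1 leads to a uniformly random state.
- At step $2\le h<H$, action $\sigma_h$ leads from $s$ to $s\oplus u_h\oplus u_{h+1}$. Every other action leads to $u_{h+1}$.
- Step $H$ pays a Bernoulli reward with mean $1/2+\varepsilon\,\mathbb I\{s_H\ne u_H\}$, where $\varepsilon\le1/2$.

Under the password, every $\Pi$-splice permutes the two states at each step. So $s_H$ is uniform, and the benchmark is at least $1/2+\varepsilon/2$.

In actual play, $s_2\oplus u_2$ is a fair bit. Correct actions preserve $s_h\oplus u_h$, and incorrect actions set it to zero. Since each $u_h$ is fresh, the observed states are independent fair bits, independent of $s_2\oplus u_2$. The learner thus faces $A^{H-2}$ Bernoulli arms, one with mean $1/2+\varepsilon/2$ and the others with mean $1/2$. For a suitable $\varepsilon$, this family with $M\ge2$ arms forces regret $\Omega(\min\{K,\sqrt{MK}\})$ (Auer et al., 2002, Theorem 5.1 and its proof). ∎

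## Appendix B. Regret Bound of Algorithm 1

Let $Z=S\iota\sqrt{JA^mK}$. If $S\beta\iota>1$, then $3Z>K$ and Theorem 4 is trivial. We therefore assume $S\beta\iota\le1$. Since $|\Theta|\le(2HKA)^S$, we have $\log(4|\Theta|/\delta)\le S\iota$.

### B.1 Supporting Lemmas

**Lemma 10.** *In every episode, $0\le y_2\le6$ and $\mathbb E_w[y_2]\le S\beta\iota$. Moreover, for $j\ge2$ and $s\in\mathcal S_{h_j}$, we have $\beta/w(G_s)\le6$, and*
$$v(s')-v(s)\ge t(s')-t(s)+\beta/w(G_s) \tag{3}$$
*for every $(v,\pi)\in G_s$ and every state $s'$ at step $h_{j+1}$.*

*Proof.* We use backward induction on $j$. Suppose $\mathbb E_w[y_{j+1}]\le1$, which holds for $j=J$. Then $f_s\ge0$ and $\mathbb E_w[f_s]\le2$. By Markov's inequality, $w(f_s\le4)\ge1/2$, so $t(s)\le4+2\beta\le6$. The minimizing $c$ is nonnegative, so $\beta/w(G_s)\le t(s)\le6$.

Taking $c=t(s)-z$ in the definition of $t(s)$ shows that $w(f_s\le t(s)-z)\le\beta/z$ for all $z>0$. Hence
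$$\mathbb E_w\big[(t(s)-f_s)_+\big]\le\int_0^6\min\{1,\beta/z\}\,dz=\beta\log(6e/\beta)\le\beta\iota,$$
where we used $\beta\ge3/\sqrt K$.

By definition, $y_j\le y_{j+1}+\sum_{s\in\mathcal S_{h_j}}(t(s)-f_s)_+$. Each state treated so far therefore contributes at most $\beta\iota$ to $\mathbb E_w[y_j]$. This gives $\mathbb E_w[y_j]\le S\beta\iota\le1$ and completes the induction. The bound $y_2\le6$ follows from $t\le6$ and $v\ge0$.

Finally, every $(v,\pi)\in G_s$ satisfies
$$v(s)+t(s')-v(s')\le f_s(v)\le t(s)-\beta/w(G_s),$$
which is (3). ∎

For a given segment, $\mathbb E_F$ and $\mathbb E_G$ denote averages under $w(\cdot\mid F)$ and $w(\cdot\mid G)$.

**Lemma 11.** *Condition on $\nu^k$ and on the history up to the start of a segment at state $s$. Then:*

1. *$\mathbb E[1/w(F)]\le A^m/w(G)$.*
2. *$\mathbb E[\mathbb I\{\theta\in F\}Y(v)/w(F)]=\mathbb E_{\pi,\nu^k}[Y(v)\mid s]/w(G)$ for every $\theta=(v,\pi)\in G$.*
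3. *$\mathbb E\big[\mathbb E_F[\psi]\big]=\mathbb E_G[\psi]$ for every function $\psi$ on $\Theta$ determined before the segment.*

*Proof.* Let $\tau$ be the segment's sequence of actions, rewards and next states. Let $q(\tau)$ be the product, over its steps, of the probability under $\nu^k$ of the reward and next state given the state and action.

Under the algorithm, $\tau$ has probability $q(\tau)w(F_\tau)/w(G)$. Under the policy of a candidate $\theta\in G$, it has probability $q(\tau)\mathbb I\{\theta\in F_\tau\}$. For each fixed action sequence, $q$ sums to one, so $\sum_\tau q(\tau)\le A^m$. This gives part 1.

Since $w$ has full support, comparing the two laws gives part 2. The same comparison gives $\mathbb E[\mathbb I\{\theta\in F\}/w(F)]=1/w(G)$. Multiplying by $w(\theta)\psi(\theta)$ and summing over $G$ gives part 3. ∎

### B.2 Construction of the Nice Event

For segment $j$ of an episode, define
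$$\zeta_j=\frac{\eta}{w(F)+\eta},\qquad 
\xi_j=\begin{cases}\mathbb E_G[y_2]-\mathbb E_F[y_2],&j=1,\\ \mathbb E_F[v(s)]-\mathbb E_G[v(s)],&j\ge2.\end{cases}$$
Below, sums range over the first $T$ episodes and their segments. We suppress the indices $(k,j)$ on $w,F,G,Y$ and $s$.

**Lemma 12.** *With probability at least $1-\delta$, for all $T\le K$ and all $\theta=(v,\pi)$,*
$$\sum_kg^k(\theta)\le\sum_{k,j}\frac{\mathbb I\{\theta\in G\}}{w(G)}\Big(\mathbb E_{\pi,\nu^k}[Y(v)\mid s]-v(s)\Big)+\frac{S\iota}\eta, \tag{4}$$
$$\sum_{k,j}\zeta^k_j\le\sum_{k,j}\frac{\eta A^m}{w(G)}+\iota,\qquad\sum_{k,j}\xi^k_j\ge-6\sqrt{2JK\iota}, \tag{5}$$
$$\sum_k\big(R^k-V^{\mu^k,\nu^k}(s_1^k)\big)\le H\sqrt{2K\iota}. \tag{6}$$

*Proof.* Let $X_i\ge0$ be an adapted sequence. Since $e^{x/(1+x)}\le1+x$, the process
$$\exp\sum_i\Big(\frac{X_i}{1+X_i}-\mathbb E_{i-1}X_i\Big)$$
is a supermartingale. By Ville's inequality, all partial sums in the exponent are at most $\log(1/\delta')$ with probability at least $1-\delta'$.

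For (4), take $X=\eta\,\mathbb I\{\theta\in F\}Y(v)/w(F)$ and $\delta'=\delta/(4|\Theta|)$. Because $Y\le1$,
$$\frac X{1+X}\ge\frac{\eta\,\mathbb I\{\theta\in F\}Y(v)}{w(F)+\eta}.$$
Lemma 11(2) and a union bound over $\theta$ then give (4).

For the first bound in (5), take $X=\eta/w(F)$ and use Lemma 11(1). By Lemmas 10 and 11(3), the $\xi^k_j$ are martingale differences bounded by 6. The maximal Azuma–Hoeffding inequality gives the second bound in (5), and it also gives (6). Each of the four statements fails with probability at most $\delta/4$. ∎

### B.3 Proof of Theorem 4

Work on the event of Lemma 12, and fix $T\le K$ and a Markov policy $\mu$.

**Exponential weights.** Since $v=0$ on $\mathcal S_1$, Lemma 10 gives $\eta g^k\ge-6J\eta/\beta\ge-1$. The standard potential argument, using $e^{-x}\le1-x+x^2$ for $x\ge-1$, yields
$$\sum_k\big\langle w^k,\,g^k-\eta(g^k)^2\big\rangle\le\min_\theta\sum_kg^k(\theta)+\frac{S\iota}\eta. \tag{7}$$

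**Bounding the right side of (7).** Define a table $v^\mu$ backward. At each checkpoint state $s\notin\mathcal S_1$, round
$$\max_{k\le T}\mathbb E_{\mu,\nu^k}[Y(v^\mu)\mid s]$$
up to the grid. The result stays in the allowed range, because the upper end of that range is a grid point. The rounding errors add up to at most $J/(HK)\le1/K$. Hence, for $s\in\mathcal S_1$ and $k\le T$,
$$\mathbb E_{\mu,\nu^k}[Y(v^\mu)\mid s]\le1-V^\mu_{\mathcal C}(s)/H+1/K .$$

Apply (4) to $(v^\mu,\pi)$, and average over $\pi$ with each $\pi(s)$ drawn independently from $\mu(s)$. Membership in $G$ depends only on the table, and no state is visited twice in an episode. The averaging therefore replaces $\mathbb E_{\pi,\nu^k}$ by $\mathbb E_{\mu,\nu^k}$.

The terms with $j\ge2$ are then nonpositive by the definition of $v^\mu$. For $j=1$, we have $G=\Theta$ and $v^\mu(s)=0$. Thus
$$\min_\theta\sum_kg^k(\theta)\le\sum_k\big(1-V^\mu_{\mathcal C}(s_1^k)/H\big)+1+\frac{S\iota}\eta. \tag{8}$$
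Since (4) holds for all candidates at once, it does not matter that $v^\mu$ depends on the realized interaction.

**Bounding the left side of (7).** Fix an episode. Since $Y$ and $v$ take values in $[0,1]$,
$$\langle w,g_j\rangle=(1-\zeta_j)\mathbb E_F[Y]-\mathbb E_G[v(s)]\ge\ell_j+\mathbb E_F[v(s')]-\mathbb E_G[v(s)]-\zeta_j .$$
Also, $g_j$ is a difference of two nonnegative terms, so
$$\eta\langle w,g_j^2\rangle\le\zeta_j+\eta/w(G).$$

For $j\ge2$, averaging (3) over $F\subseteq G$ gives
$$\mathbb E_F[v(s')]-\mathbb E_G[v(s)]\ge t(s')-t(s)+\beta/w(G)+\xi_j .$$
For $j=1$, the inequality $v(s')\ge t(s')-y_2(v)$ and Lemma 10 give
$$\mathbb E_F[v(s')]-\mathbb E_G[v(s)]\ge t(s')-S\beta\iota+\xi_1 .$$

The values of $t$ telescope to $t(\perp)=0$. Using $g^2\le J\sum_jg_j^2$, and $w(G)=1$ in the first segment, we obtain
$$\langle w,g-\eta g^2\rangle\ge1-\frac{R^k}H-S\beta\iota-\beta+\sum_j\Big(\xi_j+\frac{\beta-J\eta}{w(G)}-(J+1)\zeta_j\Big).$$
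Because $\beta-J\eta\ge(J+1)\eta A^m$, summing over episodes and applying (5) gives
$$\sum_k\big\langle w^k,g^k-\eta(g^k)^2\big\rangle\ge\sum_k\Big(1-\frac{R^k}H\Big)-K\beta(S\iota+1)-6\sqrt{2JK\iota}-(J+1)\iota. \tag{9}$$

**Putting together.** By (7), (8) and (9), and since $J\le S$,
$$\frac1H\sum_{k\le T}\big(V^\mu_{\mathcal C}(s_1^k)-R^k\big)\le\frac{2S\iota}\eta+K\beta(S\iota+1)+6\sqrt{2JK\iota}+\big((J+1)\iota+1\big)\le(2+6+6+3)Z.$$
This proves the statement for prefixes. Taking $T=K$ and adding (6), whose right side is at most $HZ$, gives $\mathrm{ENR}^{\mathcal C}_K\le18HZ$. ∎

## Appendix C. Adapting to Unknown Ties

### C.1 Proof of Theorem 6

Let $U_d(s)=\max_\mu V^\mu_{\mathcal C_d}(s)$, computed from all $K$ episodes. Computing it from fewer episodes can only increase it.

At most $K$ runs of Algorithm 1 are started, and each faces an adaptive opponent. So the prefix statement of Theorem 4 holds for all of them with probability at least $1-\delta/2$, with a logarithmic factor at most $2\iota$. Summing over the doubling horizons shows that every copy $(s,d)$ satisfies, at all times,
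$$\bar R\ge U_d(s)-c_d/\sqrt N .$$

Fix $D$. By this inequality, whenever a copy $(s,d)$ is selected, its index is at least $U_D(s)-c_D^2/\lambda$. Consider its last selection, and let $N$ be its number of earlier episodes. Then
$$N\big(U_D(s)-\bar R\big)\le\frac{Nc_D^2}\lambda+c_d\sqrt N-\frac{Nc_d^2}\lambda\le\frac{Nc_D^2}\lambda+\frac\lambda4 .$$

The last episode of each copy adds at most $H$. The number of copies used is at most $\min\{K,H|\mathcal S_1|\}\le\sqrt{H|\mathcal S_1|K}$. Hence
$$\sum_k\big(U_D(s_1^k)-R^k\big)\le\frac{Kc_D^2}\lambda+\frac{H|\mathcal S_1|\lambda}4+H\sqrt{H|\mathcal S_1|K}.$$

The proof of Fact 1 shows that $V^\mu_\Pi(s)\le U_{D(\Pi)}(s)$ for all $\mu$ and all $s\in\mathcal S_1$. With probability at least $1-\delta/2$, the Azuma–Hoeffding inequality lets us replace $R^k$ by $V^{\mu^k,\nu^k}(s_1^k)$ at a cost of $H\sqrt{2K\iota}$. Substituting the values of $\lambda$ and $c_D$ proves the theorem. ∎

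### C.2 Proof of Theorem 7

We apply the trade-off argument of Lattimore (2015) to the construction of Section 3.2. Reserve one action at $z_1$ as *safe*, and use only the $M=(A-1)A^{n-1}\ge A^n/2$ passwords that do not start with it. Set
$$\varepsilon=\min\{1/36,\ M/(96\rho)\},\qquad\Delta=\varepsilon/(4n).$$
Under every policy of the opponent, the safe action pays a Bernoulli reward with mean $1/2-\Delta$ and leads to the sink. Lemma 8 is unaffected, and Lemma 9 still describes the episodes in which the learner does not play safe.

Let the *null* opponent be the same construction with the bonus removed from rule 3. Under it, every unsafe episode has record law $Q_0$ and expected reward $1/2-2\Delta$. The safe action ensures $V^*(z_1)\ge1/2-\Delta$. The null opponent is a mixture of oblivious opponents, so the assumption on ENR bounds the expected number of unsafe episodes by $\rho/\Delta$.

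Choose $\sigma$ with $\mathbb E_0[N_\sigma]\le\rho/(\Delta M)$. Safe episodes have the same law under both opponents, so (2) applies and gives
$$\mathbb E_\sigma[N_\sigma]\le\frac\rho{\Delta M}+K\sqrt{\frac{6\varepsilon\rho}M}\le\frac\rho{\Delta M}+\frac K4 .$$

Under password $\sigma$, each episode that does not try $\sigma$ has expected reward at most $1/2-\Delta$. By Lemma 8,
$$\mathbb E_\sigma\big[\mathrm{ENR}^\Pi_K\big]\ge\frac{3\Delta K}4-\rho\ge\frac K{1024\,n}\min\Big\{1,\frac{A^n}\rho\Big\}-\rho .$$
As before, some fixed sequence of opponent policies attains this bound. ∎
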